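# Same-Depth Simulation of Smooth Neural Networks with Exponentially Large Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many threshold or ReLU neurons are needed to replace a smooth network on Boolean inputs without adding layers. The classical simulation of Maass, Schnitger and Sontag has size polynomial in the magnitude of the weights, and hence exponential in their bit length. We prove that every polynomial-size network on $d$ inputs with weights up to $2^{\mathrm{poly}(d)}$ can be simulated, with exponentially small error, by a threshold network of the same depth and size $d^{O(\log\log d)}$. The result covers the logistic, tanh, softplus, SiLU and GELU activations. The size becomes polynomial if the output weights and the inverse error are at most $\exp(d^{1/\log\log d})$, or, for classification, if one layer is added. In particular, sigmoid networks with weights written in binary and threshold circuits have the same power at every depth, up to quasi-polynomial size.

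## 1 Introduction

All continuous non-polynomial activation functions give universal approximators (Leshno et al., 1993), but they do not give equally small ones. A ReLU network with $L$ hidden layers needs width $\Omega(\varepsilon^{-1/(2L)})$ to approximate even one logistic neuron on an interval within $\varepsilon$ (Yarotsky, 2017). On real inputs and at fixed depth, the cost of replacing a smooth activation is therefore exponential in the number of bits of accuracy.

For Boolean inputs, the basic comparison is due to Maass, Schnitger and Sontag (1991). They proved that, at every constant depth, polynomial-size sigmoid networks and threshold circuits compute the same functions, provided that the weights and the inverse margin are polynomially bounded. Their simulation replaces each sigmoid by a staircase. Its size is polynomial in the weights and in $\varepsilon^{-1}$, so it too is exponential in the number of bits.

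The restriction on the weights matters. Large weights make depth-two threshold circuits exponentially more succinct (Goldmann, Håstad and Razborov, 1992). They also give smooth networks an ability with no evident threshold counterpart. By taking finite differences, $D+1$ smooth neurons with large output weights approximate $(\mathbf w^T\mathbf x)^D$. A single smooth layer can thus raise a $d$-bit integer to the power $d$, whereas the standard threshold circuits for powering use several layers. This leads to the following question:

> *Can a smooth network on Boolean inputs with exponentially large weights be simulated efficiently by a threshold network of the same depth?*

To our knowledge, the previous simulations of such networks either have exponential size or multiply the depth by a constant (see Section 3).

In this paper we give a same-depth simulation of size $d^{O(\log\log d)}$. The main tool is an exact identity that expresses a polynomial of one linear form with long weights through a few linear forms with short weights. The number of short forms does not depend on the input dimension.

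Our contributions are the following.

- In Section 4, we show that approximating one logistic neuron to $b$ bits can require **$\Omega(b/\log b)$ threshold neurons**, at any depth.

- In Section 5, we prove that a **nearly polynomial dependence on the number of bits suffices, with no increase in depth**:

  **Theorem 1.** *A polynomial-size network on $\{0,1\}^d$ with a standard smooth activation and weights at most $2^{\mathrm{poly}(d)}$ can be approximated within $2^{-\mathrm{poly}(d)}$ by a threshold or ReLU network of the same depth and size $d^{O(\log\log d)}$.* (The formal version is Theorem 3.)

- For classification, we also show that **one extra layer gives polynomial size**. At constant depth, the resulting circuit can be taken to have polynomially bounded weights.

## 2 Preliminaries

### 2.1 Networks on Boolean Inputs

Inputs range over $\{0,1\}^d$, and $\log$ denotes the binary logarithm. We write $\mathcal M_n^L(\sigma)$ for the networks with activation $\sigma$ and $L$ hidden layers of width at most $n$:
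$$
\mathbf h^0=\mathbf x,\qquad \mathbf z^l=\mathbf A_l\mathbf h^{l-1}+\mathbf c_l,\qquad \mathbf h^l=\sigma(\mathbf z^l),\qquad f=\mathbf v^T\mathbf h^L+v_0 .
$$
All parameters are real. Throughout, $W\ge2$ bounds the absolute values of the entries of all $\mathbf A_l$ and $\mathbf c_l$, and $V\ge1$ bounds $\|\mathbf v\|_1+|v_0|$. A *threshold network* uses the activation $\theta(t)=\mathbf 1[t\ge0]$. Its weights are unrestricted unless we say otherwise.

We call $\sigma$ *admissible* if it is Lipschitz and there is an integer $c\ge1$ with the following property. For every integer $b\ge2$, some piecewise polynomial $\sigma_b$, with at most $b^c$ interval pieces and degree at most $b^c$, satisfies
$$
\sup_{t\in\mathbb R}|\sigma(t)-\sigma_b(t)|\le2^{-b}.
$$
The function $\sigma_b$ need not be continuous. The logistic function $\mathrm{sig}(t)=1/(1+e^{-t})$ is admissible, as are tanh, softplus, SiLU, GELU, ELU and ReLU (Appendix C).

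### 2.2 Simulation Complexity

A network $\hat f$ *$\varepsilon$-approximates* $f$ if $|\hat f-f|\le\varepsilon$ at every Boolean input. A network $f$ *computes* a Boolean function $F$ with *margin* $\gamma\in(0,1]$ if $f\ge\gamma$ where $F=1$ and $f\le-\gamma$ where $F=0$. For a threshold network $\hat f$ we only require $\theta(\hat f)=F$. With $L$ hidden layers, this is a threshold circuit of depth $L+1$.

We measure the precision of a network in bits, through $\log W$ and $\log(V/\varepsilon)$. Constants in $O(\cdot)$ may depend on $\sigma$, but not on $L$. In statements about families of networks, they may also depend on the assumed polynomial bounds.

## 3 Related Work

**Simulations that preserve depth.** The staircase simulation of Maass et al. (1991) has been used to transfer circuit lower bounds to restricted Boltzmann machines (Martens et al., 2013) and to networks on real inputs (Safran et al., 2024, Proposition A.5). In each case the size is polynomial in the weight bound. Li et al. (2026) relate depth-two sigmoidal circuits with integer weights in $[-W,W]$, real biases and no margin to threshold-of-majority circuits, at a cost of $\mathrm{poly}(d,W)$. They also simulate arbitrary depth-two threshold circuits by sigmoidal circuits with output weights $\pm1$ and no margin. Our simulation goes from smooth to threshold networks, permits real weights, and has size polynomial in $\log W$.

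**Simulations that increase depth.** Constant-depth threshold circuits can perform high-precision arithmetic and evaluate analytic functions (Beame et al., 1986; Reif and Tate, 1992; Siu and Roychowdhury, 1994). Substituting such a circuit for every neuron handles exponential weights, but multiplies the depth by a constant. Comparisons of this kind appear in Maass et al. (1991), DasGupta and Schnitger (1993), Maass (1997) and, for ReLU networks, Vardi and Shamir (2020). We use the Chinese remainder technique from this literature in the inner layers.

**Large weights in threshold circuits.** Large threshold weights can be traded for one extra layer (Goldmann et al., 1992; Goldmann and Karpinski, 1998). Part 3 of Corollary 4 extends this to smooth activations. Our Lemma 7 adapts the decomposition of a threshold gate by binary scales due to Hofmeister (1996) and Hansen and Podolskii (2010).

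**Polynomials inside one layer.** Replacing a nonlinearity by a polynomial and absorbing that polynomial into one layer is the flattening technique of Safran et al. (2019), Venturi et al. (2022) and Shapira (2023). Those expansions are exponential in the degree, which in our setting is polynomial in $d$. We expand instead by the evaluation and interpolation scheme that Toom (1963) and Cook (1966) introduced for integer multiplication, applied recursively to the weight vector.

## 4 The Cost of Precision

We first show that the size of a simulation must grow with the number of bits of accuracy.

On an interval, one proves this by counting linear pieces. On the Boolean cube we count subset sums instead, as in the coin-weighing bound of Erdős and Rényi (1963). The values of a small threshold network satisfy many additive relations, while those of a logistic neuron need not satisfy any.

**Theorem 2.** *Let $X=\sum_{i=1}^d2^{i-1}x_i$ and $f=\mathrm{sig}(-X\ln4)$, and let $9\le b\le2^d$. Every threshold network that $2^{-b}$-approximates $f$ has $\Omega(b/\log b)$ neurons in its last hidden layer.*

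*Proof.* Identify each input with the integer $X$, so that $f(X)=1/(1+4^X)$, and put $M=\lfloor b/3\rfloor\geq 3$. Let $\hat f$ be the approximating network and $\mathbf h(X)\in\{0,1\}^n$ its last hidden layer.

The sum of $(1,\mathbf h(X))$ over a subset of $\{1,\dots,M\}$ takes at most $(M+1)^{n+1}$ values. Suppose that $(M+1)^{n+1}<2^M$. Then two subsets have the same sum, so $\sum_Xa_X\hat f(X)=0$ for some nonzero $\mathbf a\in\{-1,0,1\}^M$. Consequently
$$
\Big|\sum_Xa_Xf(X)\Big|\le M2^{-b}\le M8^{-M}\le\tfrac38\,4^{-M}.
$$
On the other hand, if $j$ is the first index with $a_j\ne0$, then
$$
\Big|\sum_Xa_Xf(X)\Big|\ge\frac1{1+4^j}-\sum_{i>j}4^{-i}\ge\Big(\frac45-\frac13\Big)4^{-j}\ge\tfrac7{15}\,4^{-M}.
$$
This is a contradiction. Hence $n+1\ge M/\log(M+1)$. Also $n\ge1$, since no constant approximates $f$ this well. ∎

### Discussion

The staircase approximation uses $O(2^b)$ neurons for the function in Theorem 2. For a logistic neuron on a real interval, exponential growth in $b$ is necessary at every fixed depth. That argument needs exponentially many inputs along a line, and a line meets the Boolean cube in at most two points. The next section shows that, on the cube, the true cost is much closer to the bound of Theorem 2.

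## 5 Efficient Simulation at the Same Depth

**Theorem 3.** *For every admissible $\sigma$ there is a constant $C$ such that the following holds. Let $f\in\mathcal M_n^L(\sigma)$ have weight bounds $W$ and $V$, let $\varepsilon\in(0,1]$, and put*
$$
b=\lceil\log(4V/\varepsilon)\rceil,\qquad S=d+n+L\log W+b .
$$
*Then $f$ is $\varepsilon$-approximated by a network $\hat f\in\mathcal M_N^L(\theta)$ with*
$$
N\le S^C\,b^{\,C\log\log S}.
$$
*The first $L-1$ hidden layers of $\hat f$ have width at most $S^C$. The same statement holds with ReLU in place of $\theta$.*

The proof is given in Appendix A. It rests on the following identity. Split a vector of $k$-bit integer weights into $r$ blocks of digits,
$$
\mathbf w=\sum_{i<r}\mathbf w_i\beta^i,\qquad\text{and set}\qquad \mathbf w(t)=\sum_{i<r}\mathbf w_it^i .
$$
If $P$ has degree at most $D$, then $P(\mathbf w(t)^T\mathbf x)$ has degree at most $(r-1)D$ in $t$. Its value at $t=\beta$ is therefore a fixed linear combination of its values at small integers:
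$$
P(\mathbf w^T\mathbf x)=\sum_{t=0}^{(r-1)D}\lambda_t\,P\big(\mathbf w(t)^T\mathbf x\big). \tag{1}
$$
The new weights have about $k/r+r\log(rD)$ bits, which is roughly $\sqrt k$ for the best $r$. After $\log\log k$ rounds they are polynomially bounded. Each linear form then takes polynomially many values, so any function of it is a short combination of threshold neurons. Since (1) is linear, the recursion adds no layers.

**Proof Sketch.** We replace $\sigma$ by a piecewise polynomial and round each preactivation to an integer $X$. One threshold layer can identify both the piece containing $X$ and the value of a linear form with small weights. In the last hidden layer, this and (1) let us evaluate the piecewise polynomial exactly.

The inner layers admit a cheaper construction. It suffices to compute each preactivation modulo a large number $R$, because the next layer can use a periodic extension of its activation. Modulo $R$, a polynomial in $X$ is approximately a sum of functions of the residues of $X$ modulo small primes. Those residues are again determined by linear forms with small weights.

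Finally, we group the threshold neurons into finite-valued features. The cost of a layer depends on the number of incoming features, not on the number of incoming neurons. This keeps the exponent $C$ independent of the depth.

For classification, we obtain the following two corollaries, which are proved in Appendix B.

**Corollary 4.** *Let $\sigma$ be admissible. Suppose that a family of Boolean functions is computed with margin $\gamma$ by networks in $\mathcal M_n^L(\sigma)$, where $n$, $L$, $\log W$ and $\log(V/\gamma)$ are at most $\mathrm{poly}(d)$. Then it is computed by threshold networks of each of the following kinds:*

1. *$L$ hidden layers and width $d^{O(\log\log d)}$.*
2. *$L$ hidden layers and polynomial width, provided that $V/\gamma\le\exp(d^{O(1/\log\log d)})$.*
3. *$L+1$ hidden layers and polynomial width. If $L$ is constant, all weights can be polynomially bounded integers.*

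We call a quantity *quasi-polynomial* if it is at most $2^{(\log d)^{O(1)}}$.

**Corollary 5.** *For every $L\ge1$, the following models compute the same families of Boolean functions:*

1. *Threshold networks with $L$ hidden layers and quasi-polynomial width.*
2. *Logistic networks with $L$ hidden layers for which the width, $\log W$ and $\log(V/\gamma)$ are quasi-polynomial.*

## 6 Conclusion

We have extended the same-depth comparison of smooth and threshold networks from weights of polynomial magnitude to weights of polynomial bit length.

**Smooth versus piecewise linear.** On real inputs and at fixed depth, smooth activations can save a factor exponential in the number of bits of accuracy. On Boolean inputs they save at most a nearly polynomial factor. This includes one-hot tokens and numbers presented by their binary digits. As a consequence, any $d^{\omega(\log\log d)}$ size lower bound for threshold circuits of a given depth excludes all the smooth networks of Corollary 4 at that depth.

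**What remains open.** When the output weights have polynomial bit length, our same-depth bound is slightly superpolynomial. We do not know whether the factor $\log\log S$ in the exponent can be removed, since Theorem 2 gives only a nearly linear lower bound in $b$. Our results also give no size bound independent of the weights and the margin.

## References

P. Beame, S. Cook and H. J. Hoover. Log depth circuits for division and related problems. *SIAM Journal on Computing*, 15(4), 1986.

S. Cook. *On the Minimum Computation Time of Functions*. PhD thesis, Harvard University, 1966.

B. DasGupta and G. Schnitger. The power of approximating: a comparison of activation functions. *Advances in Neural Information Processing Systems 5*, 1993.

P. Erdős and A. Rényi. On two problems of information theory. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 8, 1963.

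M. Goldmann, J. Håstad and A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2, 1992.

M. Goldmann and M. Karpinski. Simulating threshold circuits by majority circuits. *SIAM Journal on Computing*, 27(1), 1998.

K. A. Hansen and V. Podolskii. Exact threshold circuits. *Conference on Computational Complexity*, 2010.

T. Hofmeister. A note on the simulation of exponential threshold weights. *COCOON*, 1996.

M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6), 1993.

J. Li, D. Reichman, R. Williams and T. Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.

W. Maass. Bounds for the computational power and learning complexity of analog neural nets. *SIAM Journal on Computing*, 26(3), 1997.

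W. Maass, G. Schnitger and E. Sontag. On the computational power of sigmoid versus Boolean threshold circuits. *Symposium on Foundations of Computer Science*, 1991.

J. Martens, A. Chattopadhyay, T. Pitassi and R. Zemel. On the representational efficiency of restricted Boltzmann machines. *Advances in Neural Information Processing Systems 26*, 2013.

S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

J. Reif and S. Tate. On threshold circuits and polynomial computation. *SIAM Journal on Computing*, 21(5), 1992.

I. Safran, R. Eldan and O. Shamir. Depth separations in neural networks: what is actually being separated? *Conference on Learning Theory*, 2019.

I. Safran, D. Reichman and P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. arXiv:2402.07248, 2024.

I. Shapira. Expressivity of shallow and deep neural networks for polynomial approximation. arXiv preprint, 2023.

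K.-Y. Siu and V. Roychowdhury. On optimal depth threshold circuits for multiplication and related problems. *SIAM Journal on Discrete Mathematics*, 7(2), 1994.

A. Toom. The complexity of a scheme of functional elements realizing the multiplication of integers. *Soviet Mathematics Doklady*, 1963.

G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. arXiv:2006.00625, 2020.

L. Venturi, S. Jelassi, T. Ozuch and J. Bruna. Depth separation beyond radial functions. *Journal of Machine Learning Research*, 23(122), 2022.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

## A Proof of Theorem 3

### A.1 From Long Weights to Short Weights

The first lemma carries out the recursion in (1). Neither of its bounds depends on the number of coordinates.

**Lemma 6 (Weight reduction).** *Let $k\ge4$ and $D\ge1$ be integers, and let $\mathbf w$ be a vector with entries in $\{0,\dots,2^k-1\}$. There are real numbers $\lambda_1,\dots,\lambda_Q$ and integer vectors $\mathbf u_1,\dots,\mathbf u_Q$ such that:*

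1. *$Q\le k^2(2D)^{\lceil\log\log k\rceil}$.*
2. *All entries of all $\mathbf u_\nu$ lie in $[0,(2kD)^8)$.*
3. *$\Psi(\mathbf w)=\sum_\nu\lambda_\nu\Psi(\mathbf u_\nu)$ for every multivariate polynomial $\Psi$ of total degree at most $D$.*

*Proof.* Put $T=2kD$, $J=\lceil\log\log k\rceil$ and $e_j=2^{2^j+2}$. Say that an integer vector has *level $j$* if its entries lie in $[0,T^{e_j})$. Since $e_J\ge k$, the vector $\mathbf w$ has level $J$. Since $e_0=8$, vectors of level $0$ satisfy item 2.

Let $\mathbf u$ have level $j$, where $1\le j\le J$, and put $r=r_j=2^{2^{j-1}+1}$. Then $r^2=e_j$ and $2r=e_{j-1}$. Moreover $r<2k$, because $2^{J-1}<\log k$.

Expand each entry of $\mathbf u$ in base $\beta=T^r$. This gives $\mathbf u=\sum_{i<r}\mathbf a_i\beta^i$, where the $\mathbf a_i$ have integer entries in $[0,\beta)$. Define $\mathbf u(t)=\sum_{i<r}\mathbf a_it^i$. The polynomial $t\mapsto\Psi(\mathbf u(t))$ has degree at most $(r-1)D$, so Lagrange interpolation gives
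$$
\Psi(\mathbf u)=\sum_{t=0}^{(r-1)D}\Bigg(\prod_{\substack{0\le s\le(r-1)D\\ s\ne t}}\frac{\beta-s}{t-s}\Bigg)\Psi(\mathbf u(t)).
$$
The coefficients do not depend on $\Psi$. Every node satisfies $t+1\le T$, so the entries of $\mathbf u(t)$ are nonnegative integers of size at most
$$
(\beta-1)\sum_{i<r}t^i\le(\beta-1)(t+1)^{r-1}<T^{2r}=T^{e_{j-1}}.
$$
Thus one vector of level $j$ is replaced by at most $r_jD$ vectors of level $j-1$.

Apply this step for $j=J,\dots,1$. Since $2^J<2\log k$, the final number of vectors is at most
$$
\prod_{j=1}^Jr_jD=2^{2^J-1}(2D)^J\le k^2(2D)^J. \qquad ∎
$$

**Remark 1.** Take $\Psi(\mathbf w)=(\mathbf w^T\mathbf x)^d$ and $w_i=2^{i-1}$. Any function of an integer $U\in[0,M]$ is an affine combination of $\theta(U-1),\dots,\theta(U-M)$. Hence one hidden layer of $d^{\log\log d+O(1)}$ threshold neurons, with polynomially bounded hidden weights, outputs the exact $d$-th power of a $d$-bit integer.

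### A.2 One Threshold Layer

#### A.2.1 Features

Fix a layer of a threshold network, possibly the input layer. A function $y$ on $\{0,1\}^d$ is a *feature* of this layer if, for every value $a$, the indicator $\mathbf 1[y=a]$ is an affine function of the outputs of the layer. For example, each $x_i$ is a feature of the input layer. Constants are features of every layer, so a list of features can always be padded.

A function is *additive* in the features $y_1,\dots,y_m$ if it has the form $\sum_i\phi_i(y_i)$ for real functions $\phi_i$. Additive functions form a vector space that contains the constants. Each of them is affine in the outputs of the layer. Therefore $\theta(Z)$ is a valid neuron of the next layer whenever $Z$ is additive.

A *$k$-bit sum* is an additive function
$$
X=\sum_{i=1}^m\psi_i(y_i),\qquad \psi_i\text{ taking values in }\{0,\dots,2^k-1\}.
$$
For the rest of Section A.2, fix such an $X$ with $k\ge4$, and a partition of $[0,m2^k)$ into $K$ intervals. Let $\kappa=\kappa(\mathbf x)$ be the index of the interval that contains $X$. For $D\ge1$, let $\mathcal P_D$ be the space of functions that agree with a polynomial of degree at most $D$ on each interval.

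**Lemma 7.** *Let $H\ge1$ be an integer, and let $U$ be additive in $y_1,\dots,y_m$ with values in $\{0,\dots,mH\}$. Then the pair $(\kappa,U)$ is a feature of a next layer with at most $8Kkm^2H$ threshold neurons.*

*Proof.* Let $E$ and $Z$ be additive, with $E$ integer-valued, and let $\Gamma>\max|Z|$. Checking the cases $E\ge1$, $E=0$ and $E\le-1$ gives
$$
\mathbf 1[E=0]\,\theta(Z)=\theta(\Gamma E+Z)-\theta(E-1). \tag{2}
$$

Since $X$ is a nonnegative integer, the indicator of each interval equals $\theta(X-\tau)-\theta(X-\tau')$ for some integers $\tau,\tau'\ge0$. It is thus enough to express $\theta(X-\tau)\mathbf 1[U=u]$ for at most $2K$ values of $\tau$ and $mH+1\le2mH$ values of $u$. We use at most $2km$ neurons for each pair $(\tau,u)$.

If $\tau=0$, apply (2) with $E=U-u$ and $Z=0$. If $\tau\ge1$, define the additive functions
$$
Z_j=\lfloor-\tau/2^j\rfloor+\sum_{i=1}^m\lfloor\psi_i(y_i)/2^j\rfloor,\qquad 0\le j\le k.
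$$
They satisfy $Z_0=X-\tau$, $Z_k<0$ and $0\le Z_j-2Z_{j+1}\le m+1$. In particular, $Z_{j+1}\ge0$ implies $Z_j\ge0$, and $Z_j\ge0$ implies $Z_{j+1}\ge-m$. Therefore
$$
\theta(X-\tau)=\sum_{j=0}^{k-1}\big(\theta(Z_j)-\theta(Z_{j+1})\big)=\sum_{j=0}^{k-1}\sum_{a=1}^m\mathbf 1[Z_{j+1}=-a]\,\theta(Z_j).
$$
Multiply by $\mathbf 1[U=u]$. Since $|U-u|\le mH$, the conditions $Z_{j+1}=-a$ and $U=u$ hold together exactly when
$$
E=(mH+1)(Z_{j+1}+a)+U-u
$$
vanishes. By (2), each of the $km$ terms needs two neurons. ∎

#### A.2.2 Exact Evaluation

**Lemma 8.** *There is a next layer of at most*
$$
8Kk^3m^2(2kD)^8(2D)^{\lceil\log\log k\rceil}
$$
*threshold neurons such that, for every $g\in\mathcal P_D$, the function $g(X)$ is affine in the outputs of that layer.*

*Proof.* Let $\mathbf w$ list the numbers $\psi_i(a)$, where $a$ ranges over the values of $y_i$. Let $\mathbf e=\mathbf e(\mathbf x)$ list the corresponding indicators $\mathbf 1[y_i=a]$. Then $X=\mathbf w^T\mathbf e$, and exactly $m$ entries of $\mathbf e$ equal one.

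Apply Lemma 6 to $\mathbf w$ and put $U_\nu=\mathbf u_\nu^T\mathbf e$. Each $U_\nu$ is additive, with values in $\{0,\dots,mH\}$ for $H=(2kD)^8$. By Lemma 7, all the pairs $(\kappa,U_\nu)$ are features of one layer of the stated width.

Let $P_1,\dots,P_K$ be the polynomial pieces of $g$. Fix an input $\mathbf x$, which fixes $\kappa$ and $\mathbf e$. Item 3 of Lemma 6, applied to $\Psi(\mathbf u)=P_\kappa(\mathbf u^T\mathbf e)$, gives
$$
g(X)=P_\kappa(X)=\sum_\nu\lambda_\nu P_\kappa(U_\nu).
$$
The right-hand side is additive in the features $(\kappa,U_\nu)$. ∎

#### A.2.3 Evaluation Modulo a Large Number

For $R>0$, let $|t|_R$ denote the distance from $t$ to $R\mathbb Z$.

**Lemma 9.** *Let $q\ge2$ be an integer and $R>0$. There is a next layer of at most $8Kkm^2q^3$ threshold neurons, together with $q$ of its features, such that the following holds. For every $g\in\mathcal P_D$, some function $Z$ additive in these $q$ features satisfies*
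$$
|Z-g(X)|_R\le R\,2^{-q}(D+1)(m2^k)^D
$$
*at every input.*

*Proof.* Let $p$ range over the first $q$ primes, all of which are at most $q^2$. Let $M\ge2^q$ be their product. Put
$$
U_p=\sum_i\big(\psi_i(y_i)\bmod p\big),
$$
so that $U_p\equiv X\pmod p$. The $q$ features are the pairs $(\kappa,U_p)$. Lemma 7 with $H=q^2$ gives the bound on the width.

Let $P_1,\dots,P_K$ be the pieces of $g$. Round the coefficients of $(M/R)P_\kappa$ to integers, obtaining $\tilde P_\kappa$. Since $0\le X<m2^k$,
$$
\Big|P_\kappa(X)-\frac RM\tilde P_\kappa(X)\Big|\le\frac RM(D+1)(m2^k)^D.
$$
The integers $M/p$ have greatest common divisor one, so $1/M=\sum_pa_p/p$ for some integers $a_p$. Define
$$
Z=\sum_p\frac{Ra_p}{p}\,\tilde P_\kappa(U_p).
$$
This function is additive in the chosen features. Since $\tilde P_\kappa(U_p)\equiv\tilde P_\kappa(X)\pmod p$, it differs from $(R/M)\tilde P_\kappa(X)$ by an element of $R\mathbb Z$. ∎

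The layer and the features in Lemma 9 do not depend on $g$. We can therefore reuse them for every real multiple of $g$, which is how we handle non-integer weights below.

### A.3 Deep Networks

#### A.3.1 Parameters

Let $c$ be the admissibility exponent of $\sigma$. Let $\Lambda\ge1$ bound both $|\sigma(0)|$ and the Lipschitz constant of $\sigma$, and put
$$
G=4\Lambda W\max(d,n).
$$
If $\|\mathbf h^{l-1}\|_\infty\le G^{l-1}$, then $\|\mathbf z^l\|_\infty\le2W\max(d,n)G^{l-1}$ and $\|\mathbf h^l\|_\infty\le\Lambda(1+\|\mathbf z^l\|_\infty)\le G^l$. By induction, $\|\mathbf z^l\|_\infty\le G^l$ for all $l$.

Let $B_0\ge2$ be a constant such that $7B^{c+2}\le2^B$ for all $B\ge B_0$. Choose the least integer $B$ with
$$
B\ge\max(d,n,B_0)\qquad\text{and}\qquad2^B\ge2^bG^L.
$$
Then $b\le B=O(S^2)$. Set
$$
R=2^B,\quad\delta=2^{-B},\quad\eta=2^{-2B},\quad k=3B,\quad D=B^c,\quad q=7BD,\quad m=Bq .
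$$
Since $b\ge2$, these choices give
$$
\max(d,nq)\le m\le2^B,\qquad m\eta\le\delta,\qquad\eta2^k=R,\qquad G^L\le R/4,\qquad G^L\delta\le2^{-b}. \tag{3}
$$
Using $D+1\le2^{BD}$ and $m2^k\le2^{4B}$, the error bound of Lemma 9 is at most $2^{B-7BD+BD+4BD}\le\delta$.

Finally, let $\operatorname{wrap}(t)$ be the representative of $t$ modulo $R$ in $[-R/2,R/2)$.

#### A.3.2 The Inner Layers

**Lemma 10.** *For each $l\in\{1,\dots,L\}$ there are $l-1$ threshold layers of width $B^{O(1)}$, and $m$ features of the last of them (of the input layer if $l=1$), with the following property. For every neuron $j$ in layer $l$ of $f$, some $k$-bit sum $X_j^l$ of these features satisfies*
$$
\big|\operatorname{wrap}(\eta X_j^l)-z_j^l\big|\le G^{l-1}\delta \tag{4}
$$
*at every input.*

*Proof.* We first show that it is enough to find an additive function $Z=\sum_{i=1}^m\phi_i(y_i)$ with
$$
|Z-z_j^l|_R\le(G^{l-1}-1)\delta. \tag{5}
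$$
Given $Z$, reduce each value of $\phi_i$ modulo $R$ to $[0,R)$, divide by $\eta$, and round down. This defines a $k$-bit sum $X_j^l$ with $|\eta X_j^l-Z|_R\le m\eta\le\delta$. Hence some number $t$, congruent to $\eta X_j^l$ modulo $R$, lies within $G^{l-1}\delta$ of $z_j^l$. By (3), $|t|\le R/4+1/4<R/2$. Thus $t=\operatorname{wrap}(\eta X_j^l)$, and (4) follows.

We now use induction on $l$. For $l=1$, take the input bits as features and $Z=z_j^1$.

Suppose that (4) holds for some $l<L$. Define
$$
g(t)=\sigma_B(\operatorname{wrap}(\eta t)),\qquad0\le t<m2^k.
$$
On this range, $\operatorname{wrap}(\eta t)$ has at most $m+1$ affine pieces. So $g$ has at most $K=(m+1)B^c$ polynomial pieces, each of degree at most $D$. By (4),
$$
|g(X_j^l)-h_j^l|\le\delta+\Lambda G^{l-1}\delta .
$$

Apply Lemma 9 to each $X_j^l$ with this partition, and place the resulting neurons side by side. The new layer has width $B^{O(1)}$ and at most $nq\le m$ selected features. For every entry $A_{ij}$ of $\mathbf A_{l+1}$, the function $A_{ij}g$ belongs to $\mathcal P_D$. Hence there is a function $Z_{ij}$, additive in the selected features, with
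$$
|Z_{ij}-A_{ij}g(X_j^l)|_R\le\delta .
$$
Put $Z_i=\sum_jZ_{ij}+(\mathbf c_{l+1})_i$. Then
$$
|Z_i-z_i^{l+1}|_R\le n\delta+nW(\delta+\Lambda G^{l-1}\delta)\le3\Lambda nWG^{l-1}\delta\le\tfrac34G^l\delta\le(G^l-1)\delta,
$$
where the last step uses $G\ge4$. This is (5) for layer $l+1$. ∎

#### A.3.3 The Last Hidden Layer

*Proof of Theorem 3.* Apply Lemma 10 with $l=L$. This gives the first $L-1$ layers, each of width $B^{O(1)}=S^{O(1)}$.

The last layer needs only $b$ bits of accuracy, so we use
$$
g^*(t)=\sigma_b(\operatorname{wrap}(\eta t)).
$$
On $[0,m2^k)$, this function has at most $(m+1)b^c$ pieces, each of degree at most $b^c$. Apply Lemma 8, with $b^c$ as the degree bound, to every $X_j^L$. We obtain one more layer, of width at most
$$
B^{O(1)}(2b^c)^{\lceil\log\log(3B)\rceil}\le S^{O(1)}b^{O(\log\log S)},
$$
such that
$$
\hat f=v_0+\sum_jv_j\,g^*(X_j^L)
$$
is affine in its outputs. By (3) and (4),
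$$
|\hat f-f|\le V\big(2^{-b}+\Lambda G^{L-1}\delta\big)\le2V2^{-b}\le\varepsilon/2 .
$$

It remains to treat ReLU. Every preactivation $z$ of $\hat f$ takes finitely many values. For large enough $\Gamma$, the identity $\theta(z)=\mathrm{ReLU}(\Gamma z+1)-\mathrm{ReLU}(\Gamma z)$ holds at all of them. Substituting it doubles the width and preserves the depth. ∎

## B Boolean Functions

*Proof of Corollary 4.* Apply Theorem 3 with $\varepsilon=\gamma/2$. Then $\theta(\hat f)=F$ and $b\le S\le\mathrm{poly}(d)$, which proves part 1. Under the hypothesis of part 2 we have $b\le d^{O(1/\log\log d)}$, so $b^{O(\log\log S)}$ is polynomial.

For part 3, regard $f$ as the single preactivation of an $(L+1)$-st layer. Choose the parameters of Section A.3.1 for this network, with weight bound $\max(W,V)$ and $b=\lceil\log(4/\gamma)\rceil$. Lemma 10 gives $L$ threshold layers of polynomial width and a $k$-bit sum $X$ with
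$$
|\operatorname{wrap}(\eta X)-f|\le2^{-b}<\gamma .
$$
Since $0\le\eta X<mR$,
$$
F=\theta(\operatorname{wrap}(\eta X))=\sum_{a=0}^{m-1}\Big(\theta(\eta X-aR)-\theta\big(\eta X-aR-\tfrac R2\big)\Big).
$$
This is one further layer of $2m$ neurons, with output weights $\pm1$. The output gate tests whether their signed sum is at least one.

For constant $L$ we use the following result of Goldmann et al. (1992); see also Siu and Roychowdhury (1994). Consider a threshold circuit of fixed depth and polynomial size whose output gate has polynomially bounded integer weights. Then there is an equivalent circuit of the same depth and polynomial size in which every gate has polynomially bounded integer weights. Our circuit satisfies this hypothesis, which completes the proof. ∎

*Proof of Corollary 5.* If $S$ is quasi-polynomial, so is $S^{O(\log\log S)}$. Theorem 3 with $\varepsilon=\gamma/2$ therefore shows that the first model simulates the second.

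The converse is standard. Let $s\ge2$ bound $d$ and the width of a threshold network. By Muroga (1971), every gate, including the output gate, can be given integer weights and bias of magnitude at most $W_0=2^{O(s\log s)}$. Add $1/2$ to each bias. This preserves the gate and makes its preactivation at least $1/2$ in absolute value on Boolean inputs.

Replace every hidden gate $\theta(z)$ by $\mathrm{sig}(\lambda z)$, with $\lambda=4\ln(4sW_0)$. Suppose that the inputs of a gate are within $1/(4sW_0)$ of their Boolean values. Then its preactivation $z$ changes by at most $1/4$, so its output is within $e^{-\lambda/4}=1/(4sW_0)$ of the correct bit. By induction on the layers, the logistic network computes the same function with margin $1/4$. Its weights have magnitude $2^{O(s\log s)}$. ∎

## C Admissible Activations

**Lemma 11.** *Let $\sigma$ be Lipschitz. Suppose that on each of the half-lines $(-\infty,0]$ and $[0,\infty)$ it is the sum of an affine function and a function $h$. Suppose also that $h$ extends holomorphically to a neighborhood of the set of complex numbers within distance $1$ of that half-line, and that $|h(z)|\le Ce^{-|\operatorname{Re}z|/C}$ on this set for some $C\ge1$. Then $\sigma$ is admissible.*

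*Proof.* For $|t|\ge C(b+\ln C)$, omitting $h$ causes an error of at most $2^{-b}$. Cut the rest of each half-line into $O(b)$ intervals of length at most one. On each interval, replace $h$ by its Taylor polynomial of degree $D$ at the midpoint. Cauchy's estimate bounds the error by $C\sum_{j>D}2^{-j}=C2^{-D}$. Hence $O(b)$ pieces of degree $O(b)$ suffice. ∎

If $|\operatorname{Im}z|\le1$, then $\operatorname{Re}e^z>0$, and consequently $|\mathrm{sig}(z)|\le|e^z|$ and $|\ln(1+e^z)|\le|e^z|$. In the same strip, the Gaussian distribution function satisfies $|\Phi(z)|\le e^{1/2}\Phi(\operatorname{Re}z)$, as one sees by integrating along a horizontal ray. These bounds verify the hypothesis on the negative half-line for the logistic function, softplus $\ln(1+e^t)$, SiLU $t\,\mathrm{sig}(t)$ and GELU $t\,\Phi(t)$.

On the positive half-line, use $\mathrm{sig}(t)=1-\mathrm{sig}(-t)$ for the first function and $\sigma(t)=t+\sigma(-t)$ for the other three. ReLU and ELU satisfy the hypothesis directly. Finally, $\tanh t=2\,\mathrm{sig}(2t)-1$, and admissibility is preserved by such affine changes.
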